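# When Delay Variability Helps: A Comparison Theorem for Age-Optimal Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations by Li, İnce and Uysal suggest that, when a source may preempt its updates, a more variable delay can give fresher information than a steadier delay of the same mean. We prove this reversal and determine the penalties for which it holds. We consider one generate-at-will source with i.i.d. positive delays of finite mean, linear age cost, a sampling penalty $\kappa_s>0$ and a preemption penalty $\kappa_p>0$, and we optimize over all causal policies. Variability is measured by the total time on test order, which at equal means is equivalent to the excess wealth order. If $\kappa_p\le\kappa_s$ and either one of two ordered delays has a nonincreasing hazard rate, then the more variable delay has an optimal cost no larger than the other. Without preemption, the ranking at equal means is the opposite one. For every $\kappa_p>\kappa_s$, the comparison fails for some pair of delays that both have nonincreasing hazard rates. It also fails for the convex order, and it fails if no hazard condition is imposed. For $\kappa_p\le\kappa_s$ and a fixed mean, the optimal cost decreases strictly with variability along the Lomax family, the Weibull family of shape at most one, and the log-normal family beyond an explicit variance.

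## I. Introduction

### A. Motivation

Without preemption, delay variability harms the Age of Information (AoI). One slow update blocks all fresher ones, and optimal waiting [3] only reduces the damage. Li, İnce and Uysal [1] observed that optimal preemption can overturn this ranking. They compared two log-normal delays of equal mean. Passing to the more variable one raised the non-preemptive cost from $16.0$ to $53.5$, but lowered the preemptive cost from $1.99$ to $1.77$. Their extended study [2] reports the same effect numerically over a range of delay laws.

If this effect is general, it changes how a channel should be chosen: at a fixed mean delay, suppressing jitter can make information staler. The usual explanation is that preemption cuts off the tail. That explains why the cost stays bounded, but it does not show that the cost goes down. A heavier tail can force more preemptions, and each one is penalized.

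A proof has to compare the optimal values of two control problems, neither of which has a closed-form solution. We give such a comparison and show where it stops being true.

### B. Related Works

The closest results concern prescribed queueing disciplines. Talak, Karaman and Modiano [4] show that deterministic service is worst in the preemptive M/G/1 queue and in the G/G/$\infty$ queue. They also show that, for a fixed renewal input, Pareto, log-normal and Weibull service approach the minimum age in the limit of extreme variability. The source there does not react to deliveries and pays no penalties. Under optimal control the picture differs, and deterministic service need not be worst (Theorem 3).

For controlled preemption, Arafa, Yates and Poor [5] optimize a waiting rule and a constant cutoff. Champati et al. [6] characterize the minimum peak age. The papers [1], [2] formulate the average-cost problem studied here, derive its optimality equations, and solve the exponential case. To our knowledge, no earlier result orders the optimal average costs of two general delay laws.

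We use the total time on test order of Kochar, Li and Shaked [7]. The underlying transform is a classical tool for age replacement [8], and the ratio $\tau_Y$ below is the mean restart time of Luby, Sinclair and Zuckerman [9].

### C. Contributions and Novelties of This Work

- **A reversal theorem.** For $\kappa_p\le\kappa_s$, a delay with nonincreasing hazard rate is at least as good as every less variable delay, and no better than any more variable delay. For the first statement, a bound on the hazard rate beyond the time $\sqrt{2\kappa_p}$ suffices. A stronger hazard bound gives that statement for $\kappa_p>\kappa_s$ as well (Theorem 2).

- **Its boundary.** Among delays with nonincreasing hazard rates, the optimal cost is monotone in this order if and only if $\kappa_p\le\kappa_s$. For equal penalties, the order is also necessary for an exponential delay to be at least as good as another delay at every penalty level (Theorem 3).

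- **Strict monotonicity for standard models.** For $\kappa_p\le\kappa_s$, Corollary 1 covers Lomax delays, Weibull delays of shape at most one, and sufficiently variable log-normal delays. In particular, it proves the reversal seen in [1, Table I].

The proof does not identify an optimal policy. It shows that the relative value function of one channel satisfies an optimality inequality for the other.

## II. System Model and Problem Formulation

A *delay* is a random variable $Y$ with values in $(0,\infty)$ and $\mathbb E[Y]<\infty$. Atoms and infinite variance are allowed. Its CDF is $F_Y$, and $\bar F_Y=1-F_Y$.

### A. Hazard Rate and Variability

Define
$$A_Y(t)=\mathbb E[\min\{Y,t\}]=\int_0^t\bar F_Y(u)\,du,\qquad \tau_Y(t)=\frac{A_Y(t)}{F_Y(t)}\in(0,\infty]\quad(t>0).$$
If $Y$ has hazard rate $\lambda_Y$, then $1/\tau_Y(t)$ is the average of $\lambda_Y$ over $(0,t)$ with weight $\bar F_Y$. Hence $\tau_Y$ is nondecreasing when $Y$ is DFR, that is, when $\lambda_Y$ is nonincreasing.

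We say that $Y$ has *hazard rate at most $1/c$ beyond $a$* if $A_Y+c\bar F_Y$ is nondecreasing on $[a,\infty)$. When a density exists, this means $\lambda_Y\le1/c$ a.e. on $(a,\infty)$. Since
$$A_Y+c\bar F_Y=c+F_Y\,(\tau_Y-c),\tag{1}$$
a delay with nondecreasing $\tau_Y$ has hazard rate at most $1/\tau_Y(a)$ beyond $a$, for every $a>0$.

**Definition 1** (Total Time on Test Order [7]). For $p\in[0,1]$, let
$$q_Y(p)=\inf\{t\ge0:F_Y(t)\ge p\},\qquad \Psi_Y(p)=A_Y(q_Y(p)).$$
Write $Y\le_{\rm ttt}X$ if $\Psi_Y\le\Psi_X$. Call the pair *strictly ordered* if, in addition, $F_X$ and $F_Y$ are continuous and strictly increasing on $[0,\infty)$, and $\Psi_Y<\Psi_X$ on $(0,1)$.

At equal means, $Y\le_{\rm ttt}X$ says that
$$\mathbb E[(Y-q_Y(p))_+]\ge\mathbb E[(X-q_X(p))_+]\quad\text{for all }p.$$
This is the excess wealth order, and we then call $Y$ *more variable* than $X$.

### B. Problem Formulation

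We use the model of [1]. The channel starts idle with AoI $\Delta(0)=0$, and the AoI grows at unit rate.

- When the channel is idle, the source may submit a fresh update at cost $\kappa_s>0$.
- When it is busy, the source may replace the update in service by a fresh one at cost $\kappa_p>0$.
- Each update needs an independent service time distributed as $Y$. Its delivery is observed at once and resets the AoI to that service time. A delivery takes precedence over a simultaneous preemption.

Policies are causal, may be randomized, and take finitely many actions in finite time. Let $C(T)$ be $\int_0^T\Delta(t)\,dt$ plus the penalties paid by time $T$. Put
$$\rho(Y)=\inf_\pi\ \limsup_{T\to\infty}\frac{\mathbb E^\pi[C(T)]}{T},\qquad t_0=\sqrt{2\min\{\kappa_s,\kappa_p\}}.$$

**Problem 1.** When does $Y\le_{\rm ttt}X$ imply $\rho(Y)\le\rho(X)$?

## III. Average Cost Optimality Equations

### A. An Equation in One Function

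Let $\mathcal H$ be the set of nondecreasing Lipschitz functions $h$ on $[0,\infty)$ with $h(0)=0$. For $\rho>0$ and $h\in\mathcal H$, define
$$H(t)=h(t)+\frac{t^2}{2}-\rho t,\qquad W_y(\theta)=h(y+\theta)-h(\theta)+\kappa_p-\kappa_s,$$
$$Q_Y(y,\theta)=\int_0^\theta\big(y+H'(t)\big)\bar F_Y(t)\,dt+\bar F_Y(\theta)\,W_y(\theta),\tag{2}$$
$$V_Y(y)=\inf_{0\le\theta<\infty}Q_Y(y,\theta),\qquad \varphi_Y(y)=\kappa_s+\frac{y^2}{2}-\rho y+V_Y(y).$$
Here $h$ is a candidate idle-phase relative value, $y$ is the AoI when a service attempt starts, and $\theta$ is the attempt's deadline. Note that $\varphi_Y-H=\kappa_s+V_Y-h$.

Our average cost optimality equation (ACOE) is
$$H(t)=\inf_{y\ge t}\varphi_Y(y),\qquad t\ge0.\tag{3}$$
It adapts the coupled equations of [1, Thm. 1] by allowing a pause after an aborted attempt. Appendix A shows that such pauses do not lower the cost.

**Theorem 1** (Existence and Verification). *Let $Y$ be a delay.*

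*(i) Equation (3) has a solution with $\rho=\rho(Y)$ and $h\in\mathcal H$ concave.*

*(ii) Let $\rho>0$ and $h\in\mathcal H$. If (3) holds with "$\le$" for all $t$, then $\rho(Y)\ge\rho$. If it holds with "$\ge$" for all $t$, then $\rho(Y)\le\rho$.*

*(iii) If (3) holds with "$\le$" for all $t$, and with a uniform positive gap on $[0,R]$ for some $R>\rho$, then $\rho(Y)>\rho$.*

*Proof.* See Appendix A. ∎

The next lemma contains all that we need to know about the solution.

**Lemma 1** (Bounds on the Solution). *Let $(\rho,h)$ solve (3) for $Y$, with $h\in\mathcal H$ concave. Then $H$ is nondecreasing, and its zero set is an interval $[0,\beta]$ with $t_0\le\beta<\infty$. Moreover, for $y\ge0$:*

*(i) if $\kappa_p\le\kappa_s$ and $F_Y(t_0)>0$, then $W_y(t_0)\le\tau_Y(t_0)\,y$;*

*(ii) if $\kappa_p\le\kappa_s$ and $F_Y(\beta)>0$, then $W_y(\beta)\le V_Y(y)\le\tau_Y(\beta)\,y$;*

*(iii) if $\kappa_p>\kappa_s$ and $y\ge\kappa_s/\rho$, then $W_y(t_0)\le(\kappa_p\rho/\kappa_s)\,y$.*

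*Proof.* See Appendix B. ∎

### B. Comparing Two Channels

**Theorem 2** (Variability Reversal). *Let $X$ and $Y$ be delays with $Y\le_{\rm ttt}X$. Then*
$$\rho(Y)\le\rho(X)$$
*under any one of the following conditions.*

*(a) $\kappa_p\le\kappa_s$, $F_Y(t_0)>0$, and $Y$ has hazard rate at most $1/\tau_Y(t_0)$ beyond $t_0$.*

*(b) $\kappa_p\le\kappa_s$, and $\tau_X$ is nondecreasing.*

*(c) $\kappa_p>\kappa_s$, and $Y$ has hazard rate at most $\kappa_s/(\kappa_p\,\rho(Y))$ beyond $t_0$.*

*Under (a) or (c), the inequality is strict if the pair is strictly ordered. In particular, for $\kappa_p\le\kappa_s$, we have $\rho(Y)\le\rho(X)$ as soon as either $X$ or $Y$ is DFR.*

*Proof.* See Appendix C. ∎

**Remark 1.** Each condition restricts only one of the two delays. Condition (a) says that an update still in service after time $t_0$ completes at a rate no higher than the average rate up to $t_0$. The hazard rate need not be monotone.

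**Theorem 3** (Sharpness). *Let $E_\mu$ denote an exponential delay of mean $\mu$.*

*(i) For every $\kappa_p>\kappa_s$, there are DFR delays $Y\le_{\rm ttt}X$ of equal mean with $\rho(Y)>\rho(X)$.*

*(ii) A delay $X$ satisfies $\rho(E_\mu)\le\rho(X)$ for all values of $\kappa_p=\kappa_s$ if and only if $E_\mu\le_{\rm ttt}X$.*

*(iii) For every $\kappa_p=\kappa_s$, there are $\mu$ and a delay $X$, smaller than $E_\mu$ in the convex order, with $\rho(X)<\rho(E_\mu)$.*

*(iv) Let $\kappa_p=\kappa_s$ and $\mu\le t_0$. If $X\equiv\mu$ and $Y$ is Weibull with mean $\mu$ and shape greater than one, then $Y\le_{\rm ttt}X$ but $\rho(Y)>\rho(X)=\rho(E_\mu)=\mu+t_0$.*

*Proof.* See Appendix D. ∎

## IV. Case Study

### A. The Opposite Ranking without Preemption

Suppose $\mathbb E[Y^2]<\infty$. The optimal non-preemptive policy samples once the channel is idle and the AoI is at least $z=\rho_{\rm NP}(Y)-\mathbb E[Y]$; see [3] and [1, Sec. IV-A]. A threshold $z$ has cost
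$$\mathbb E[Y]+\frac{\kappa_s+\frac12\mathbb E[\max\{z,Y\}^2]}{\mathbb E[\max\{z,Y\}]}.$$
Equating this to $\mathbb E[Y]+z$ gives
$$\rho_{\rm NP}(Y)=\mathbb E[Y]+z_Y,\qquad z_Y^2=2\kappa_s+\mathbb E[(Y-z_Y)_+^2].\tag{4}$$

Let $Y\le_{\rm ttt}X$ with equal means. Lemma 3 below gives $A_Y\le A_X$, so $\mathbb E[(Y-t)_+]\ge\mathbb E[(X-t)_+]$ for all $t$. Integrating over $t\ge z$ and using (4) yields $\rho_{\rm NP}(Y)\ge\rho_{\rm NP}(X)$. Under the conditions of Theorem 2, preemption therefore reverses the ranking of the two channels.

### B. Heavy-Tailed Service Times

**Corollary 1.** *Let $\kappa_p\le\kappa_s$ and fix the mean delay $\mu$. The optimal cost is*

*(i) strictly increasing in the shape $\alpha\in(1,\infty)$ of a Lomax (Pareto II) delay;*

*(ii) strictly increasing in the shape $k\in(0,1]$ of a Weibull delay;*

*(iii) strictly decreasing in $\sigma^2=\operatorname{Var}(\ln Y)$ for a log-normal delay, on the range*
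$$\sigma^2\ge\max\{8/\pi,\ 2\ln(\mu/t_0)\}.$$

*Moreover, multiplying a delay in (i) or (ii) by any independent positive random factor of mean one cannot increase the optimal cost.*

*Proof.* See Appendix E. ∎

The log-normal experiment of [1] has $\mu\approx2$, $\kappa_s=\kappa_p=1$ and $\sigma^2\in\{4,6\}$. Both variances exceed the threshold in (iii), which is then $8/\pi\approx2.55$. This threshold is sufficient, and we do not claim that it is the smallest possible.

### C. Expensive Preemption

Suppose the source samples every $t$ time units, preempting when necessary, where $F_Y(t)>0$. The long-run mean AoI at a sampling instant is $t/F_Y(t)$. The mean area under the AoI in one period is thus $t^2/2+A_Y(t)\,t/F_Y(t)$, as in [4, Lemma 2]. Hence
$$\rho(Y)\le\frac{\max\{\kappa_s,\kappa_p\}}{t}+\frac t2+\tau_Y(t).\tag{5}$$

Now take a gamma delay of mean $\mu$ and shape $k<1$. It is DFR, so $\tau_Y\le\mu$, and (5) bounds $\rho(Y)$ uniformly in $k$. Its hazard rate at $t_0$ is
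$$t_0^{k-1}e^{-kt_0/\mu}\Big/\int_{t_0}^\infty t^{k-1}e^{-kt/\mu}\,dt,$$
which tends to zero as $k\downarrow0$. So for any $\kappa_p>\kappa_s$, condition (c) holds for all small $k$, and such a delay is at least as good as every less variable delay.

## Appendix A: Proof of Theorem 1

### A. Useful Lemmas

A *cycle* runs from one delivery to the next, with the first starting at time $0$. Consider a deterministic sequence $\pi=(y_k,\theta_k)_{k\ge1}$ satisfying
$$0\le\theta_k<\infty,\qquad y_k\ge x_{k-1},\qquad\text{where }x_0=t,\quad x_k=y_k+\theta_k.$$
Attempt $k$ starts at AoI $y_k$ and is aborted if its service time exceeds $\theta_k$. Let $N$ be the number of aborted attempts, $Z$ the service time of the first successful one, and $P=y_{N+1}+Z$ the peak age.

Call $\pi$ a *plan from $t$* if $\mathbb E[N]$ and $\mathbb E[P^2]$ are finite, and put
$$J(\pi)=\mathbb E\big[\kappa_s+\kappa_pN+P^2/2-\rho P+h(Z)\big].$$
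The plan is *gapless* if $y_{k+1}=x_k$ for all $k\ge1$. A gapless plan can be executed in the model, after deleting attempts of length zero, which only lowers its cost. Its cycle has length $P-t$ and cost $\kappa_s+\kappa_pN+(P^2-t^2)/2$. Therefore
$$\mathbb E[\text{cost}-\rho\cdot\text{length}+h(Z)]-h(t)=J(\pi)-H(t).\tag{6}$$

The next lemma is the standard no-idling argument from scheduling about a common due date [10].

**Lemma 2.** *For every plan from $t$, there is a gapless plan from $t$ with no larger $J$.*

*Proof.* Let $r=\max\{t,\rho\}$ and $I=\bigcup_k[y_k,x_k]$, and set $f(x)=r+\int_r^x\mathbf 1_I(u)\,du$. The point $f(x)$ lies between $r$ and $x$.

Replace each $y_k$ by $f(y_k)\ge t$, keeping the deadlines. The new plan is gapless, has the same $N$ and $Z$, and has peak age $f(P)$. Either $r=\rho$, or $\rho<r\le f(P)\le P$. In both cases $|f(P)-\rho|\le|P-\rho|$. ∎

Define the one-attempt cost
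$$\Phi(y,\theta)=\mathbb E\Big[\kappa_s+\tfrac{(y+Y)^2}{2}-\rho(y+Y)+h(Y);\,Y\le\theta\Big]+\bar F_Y(\theta)\big(\kappa_p+H(y+\theta)\big).$$
After subtracting $\kappa_s+y^2/2-\rho y$, a completion at service time $u$ contributes $yu+H(u)$. An abort contributes
$$y\theta+H(\theta)+W_y(\theta)=H(y+\theta)+\kappa_p-\kappa_s-y^2/2+\rho y.\tag{7}$$
Hence $\Phi=\kappa_s+y^2/2-\rho y+Q_Y$, and $\varphi_Y(y)=\inf_\theta\Phi(y,\theta)$.

For any sequence as above, let
$$J_n=\mathbb E[\kappa_s+P^2/2-\rho P+h(Z);N<n]+\kappa_p\mathbb E[\min\{N,n\}]+\Pr\{N\ge n\}H(x_n).$$
Telescoping gives
$$J_n-H(t)=\sum_{k=1}^n\Pr\{N\ge k-1\}\big(\Phi(y_k,\theta_k)-H(x_{k-1})\big).\tag{8}$$
For a plan we have $J_n\to J$, because $|H(x)|=O(1+x^2)$ and $P\ge x_n$ on $\{N\ge n\}$.

### B. Formal Proof

Fix $\theta_0$ with $F_Y(\theta_0)>0$.

*Step 1: lower bounds.* Suppose (3) holds with "$\le$", with a gap $\varepsilon\ge0$ on $[0,R]$, where $R>\rho$. By (8), every plan from $t$ has $J\ge H(t)+\varepsilon\mathbf 1\{t\le R\}$.

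Take a policy of finite average cost $\bar\rho$, with cost process $C$, and a horizon $T$. Modify the policy from time $T$ on: submit a fresh update at $T$, and use the deadline $\theta_0$ until the next delivery. Since $\Delta(T)^2/2\le C(T)$, the expected additional cost is $O(1+\mathbb E[\Delta(T)])=O(\sqrt T)$.

Nothing is observed during a cycle except its end. Given the past and the policy's randomization, each cycle therefore follows a gapless plan. Sum (6) over the cycles, stopping at the earlier of the $n$th delivery and the first delivery after $T$. All delivered ages are at most $T+\theta_0$, so we may let $n\to\infty$. This gives
$$\mathbb E[C(T)]+O(\sqrt T)\ge\rho T+\varepsilon\,\mathbb E[K],$$
where $K$ counts those cycles that start with AoI at most $R$.

The AoI is at most $R$ for at least $T-C(T)/R$ time units of $[0,T]$. Only the $K$ counted cycles contribute such time, and each contributes at most $R$. Hence
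$$(1+\varepsilon/R^2)\,\bar\rho\ge\rho+\varepsilon/R.$$
This proves (iii) and, with $\varepsilon=0$, the first half of (ii).

*Step 2: upper bound.* Suppose (3) holds with "$\ge$", and let $0<\varepsilon<\kappa_s$. Starting from $t$, choose successively $(y_k,\theta_k)$ with
$$\Phi(y_k,\theta_k)\le H(x_{k-1})+\varepsilon2^{-k-1}.$$
By (8), $J_n\le H(t)+\varepsilon/2$ for all $n$. Since $H\ge-\rho^2/2$, this forces $\mathbb E[N]<\infty$ and $\mathbb E[P^2]<\infty$. Lemma 2 then gives a gapless plan with $J<H(t)+\varepsilon$. Shifts of this plan satisfy the same strict inequality for nearby $t$, so a countable cover gives a measurable choice of plans.

Use these plans in every cycle. A cycle of length $\ell$ costs at least $\kappa_s+\ell^2/2$, and $\rho\ell\le\ell^2/4+\rho^2$. Thus (6) shows inductively that each cycle has finite expected cost.

Let $c_n$ be the expected cost up to the earlier of the $n$th delivery and the first delivery after $T$. The mean overshoot beyond $T$ is at most $\sqrt{2c_n}$, and the mean number of cycles is at most $c_n/\kappa_s$. Summing (6) gives
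$$(1-\varepsilon/\kappa_s)\,c_n\le\rho\,\big(T+\sqrt{2c_n}\big).$$
The resulting bound on $c_n$ is uniform in $n$. The policy is therefore admissible and has average cost at most $\rho/(1-\varepsilon/\kappa_s)$. Letting $\varepsilon\downarrow0$ completes (ii).

*Step 3: existence.* Let $\mathcal H_L$ consist of the $L$-Lipschitz members of $\mathcal H$. It is convex, and compact under locally uniform convergence. For $h\in\mathcal H_L$, put
$$\rho_h=\inf_{\pi\text{ from }0}\frac{\mathbb E[\kappa_s+\kappa_pN+P^2/2+h(Z)]}{\mathbb E[P]}\ \ge\ \sqrt{2\kappa_s}.$$
The gapless plan with $y_1=\sqrt L$ and all deadlines equal to $\theta_0$ shows that $\rho_h=O(\sqrt L)$, uniformly on $\mathcal H_L$. Fix $L$ so large that $2\rho_h\le L$ throughout.

With $J$ computed from $(\rho_h,h)$, define
$$\tilde h(t)=\inf_{\pi\text{ from }0}\{J(\pi)+t\,\mathbb E[P]\}.$$
This function is concave, nondecreasing and nonnegative. The ratio defining $\rho_h$ is at least $\mathbb E[P]/2$. Along a minimizing sequence we therefore have $\limsup\mathbb E[P]\le2\rho_h$ and $J\to0$. So $\tilde h(t)\le Lt$, and $\tilde h\in\mathcal H_L$.

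The map $h\mapsto\tilde h$ is continuous. Indeed, for fixed $t$, both infima may be restricted to plans whose $\mathbb E[N]$ and $\mathbb E[P]$ are bounded independently of $h$. In the first infimum, $\mathbb E[P]$ may also be bounded away from zero. For $h,g\in\mathcal H_L$,
$$\mathbb E|h(Z)-g(Z)|\le(1+\mathbb E[N])\,\mathbb E|h(Y)-g(Y)|,$$
and the last expectation tends to zero as $g\to h$, by dominated convergence. Thus $\rho_h$ and each $\tilde h(t)$ are continuous in $h$. Pointwise convergence in $\mathcal H_L$ is locally uniform.

The Schauder–Tychonoff theorem gives $h=\tilde h$. Set $\rho=\rho_h$. The plans from $t$ are the shifts by $t$ of the plans from $0$, and shifting adds $t\,\mathbb E[P]+t^2/2-\rho t$ to $J$. Hence $H(t)=\inf_{\pi\text{ from }t}J(\pi)$. Conditioning on the first attempt gives $H(t)=\inf_{y\ge t,\ \theta\ge0}\Phi(y,\theta)$, which is (3). Part (ii) gives $\rho=\rho(Y)$. ∎

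## Appendix B: Proof of Lemma 1

We drop the subscript $Y$ and put $\kappa=\min\{\kappa_s,\kappa_p\}$. By (3), $H$ is nondecreasing. Also $H(0)=0$ and $H(t)\to\infty$, so the zero set of $H$ is a bounded interval $[0,\beta]$.

By (2), $V$ is concave, nondecreasing and Lipschitz, and $\kappa_s+V(0)\ge\kappa$. The infimum in (3) is therefore attained, and
$$\varphi\ge H\ge0,\qquad h\le\kappa_s+V,\qquad \varphi(\beta)=0,\qquad h(\beta)=\kappa_s+V(\beta).\tag{9}$$
Since $\varphi(0)\ge\kappa$, we have $\beta>0$. Now write
$$\frac{\varphi(y)}{y}=\Big(\frac\kappa y+\frac y2\Big)-\rho+\frac{\kappa_s-\kappa+V(y)}{y}.$$
The last term is nonincreasing, because its numerator is concave and nonnegative at $0$. The first term is strictly decreasing on $(0,t_0]$. If $\beta<t_0$, then $\varphi(t_0)<0$, contrary to (9). Hence $\beta\ge t_0$.

In particular, $h(t)=\rho t-t^2/2$ on $[0,t_0]$. By concavity, the slope of $h$ is at most $\rho$ everywhere, and at most $\rho-t_0$ beyond $t_0$.

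(i) Let $c=\tau(t_0)$. If $\rho\le t_0+c$, the slope bound gives the claim. Otherwise, put $\omega(y)=W_y(t_0)-cy$. From (9),
$$h(x)\le\kappa_s+Q(x,t_0)=\kappa_s+cx+\bar F(t_0)\,\omega(x).$$
Take $x=y+t_0$, and use $\kappa_p=t_0^2/2$ and $h(t_0)=\rho t_0-t_0^2/2$. Then
$$\omega(y)\le t_0(t_0+c-\rho)+\bar F(t_0)\,\omega(y+t_0)\le\bar F(t_0)\,\omega(y+t_0).$$
Since $\bar F(t_0)<1$ and $\omega$ grows at most linearly, iteration gives $\omega\le0$.

(ii) By (9), the concavity of $V$, and $V(0)\ge\kappa_p-\kappa_s$,
$$W_y(\beta)\le V(y+\beta)-V(\beta)+\kappa_p-\kappa_s\le V(y)-V(0)+\kappa_p-\kappa_s\le V(y).$$
Consequently $V(y)\le Q(y,\beta)\le yA(\beta)+\bar F(\beta)V(y)$, which gives $V(y)\le\tau(\beta)y$.

(iii) If $\rho y\ge\kappa_s$, then $W_y(t_0)\le\rho y+\kappa_p-\kappa_s\le(\kappa_p/\kappa_s)\rho y$. ∎

## Appendix C: Proof of Theorem 2

### A. Useful Lemmas

**Lemma 3** (Matching Deadlines). *Let $Y\le_{\rm ttt}X$. Then $A_Y\le A_X$. For $t\ge0$, the deadline $s(t)=\max\{t,q_Y(F_X(t))\}\in[t,\infty]$ satisfies*
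$$\bar F_Y(s(t))\le\bar F_X(t),\qquad A_Y(s(t))\le A_X(t).\tag{10}$$
*For a strictly ordered pair, the second inequality is strict for all $t>0$.*

*Proof.* Let $p=F_X(t)$. We have
$$A_Y(q_Y(p))=\Psi_Y(p)\le\Psi_X(p)\le A_X(t).\tag{11}$$
If $F_Y(t)<F_X(t)$, then $q_Y(p)>t$, so $A_Y(t)\le A_X(t)$. Thus $D=A_X-A_Y$ has derivative $F_Y-F_X\ge0$ a.e. on the set $\{D<0\}$. Since $D(0)=0$, we get $D\ge0$. Together with (11), this gives (10).

For a strictly ordered pair and $t>0$, (11) is strict. If $D(t)=0$, then $t$ minimizes the differentiable function $D$, so $F_Y(t)=p$. This would give $\Psi_Y(p)=\Psi_X(p)$, a contradiction. ∎

Lemma 3 matches the success probability without increasing the mean duration of an attempt. However, the matched deadline may be much longer, and late deliveries are charged through $H$. The next lemma deals with this difficulty.

**Lemma 4** (Comparison of One Attempt). *Let $(\rho,h)$ solve (3) for some delay, with $h\in\mathcal H$ concave, and let $H=0$ on $[0,a]$, where $a>0$. Fix $y\ge0$ and $c>0$ with $W_y(a)\le cy$. Let $Y\le_{\rm ttt}X$, and assume one of the following:*

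*(A) $Y$ has hazard rate at most $1/c$ beyond $a$;*

*(B) $\tau_X$ is nondecreasing, $c=\tau_X(a)$, and $W_y(a)\le V_X(y)$.*

*Then $V_Y(y)\le V_X(y)$.*

*Proof.* We suppress $y$ from the notation. The function $W$ is continuous and nonincreasing, because $h$ is concave. Put
$$U_X=A_X+c\bar F_X,\qquad U_Y=A_Y+c\bar F_Y.$$
Under (B), $F_X$ is continuous, since an atom would make $\tau_X$ jump down. We fix $\theta$ and show that $V_Y\le Q_X(\theta)$.

*Step 0: we may assume $W(\theta)\ge0$.* Write
$$Q_X(\theta)=\mathbb E[yX+H(X);X\le\theta]+\bar F_X(\theta)\,r(\theta),$$
where $r(t)=yt+H(t)+W(t)$ is nondecreasing by (7). Suppose $W(\theta)<0$, and let $\theta'=\inf\{t:W(t)<0\}$. For $t>\theta'$ we have $yt+H(t)\ge r(t)\ge r(\theta')$. Hence $Q_X(\theta')\le Q_X(\theta)$. Either $W(\theta')\ge0$, or $\theta'=0$. In the latter case $Q_X(0)=W(0)=Q_Y(0)$, and we are done.

*Step 1: short deadlines, $\theta\le a$.* Let $s=s(\theta)$. By (10),
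$$Q_X(\theta)=yA_X(\theta)+\bar F_X(\theta)W(\theta)\ge yA_Y(s)+\bar F_Y(s)W(\theta).\tag{12}$$
If $s\le a$, the right side is at least $Q_Y(s)$. Suppose now that $s>a$.

Under (A), the right side of (12) is at least
$$yU_Y(s)-\bar F_Y(s)\big(cy-W(a)\big)\ \ge\ yU_Y(a)-\bar F_Y(a)\big(cy-W(a)\big)=Q_Y(a).$$

Under (B), let $p'=F_Y(a)$ and $p=F_X(\theta)$, so that $p'<p$. For $u\in(p',p]$,
$$A_Y(a)\le\Psi_Y(u)\le\Psi_X(u)=u\,\tau_X(q_X(u))\le u\,\tau_X(\theta).$$
Letting $u\downarrow p'$ gives $Q_Y(a)\le\ell(p')$, where
$$\ell(u)=u\,y\,\tau_X(\theta)+(1-u)W(a).$$
This affine function satisfies $\ell(0)=W(a)\le V_X\le Q_X(\theta)$ and $\ell(p)\le Q_X(\theta)$. Hence $\ell(p')\le Q_X(\theta)$.

*Step 2: comparison of $U_X$ and $U_Y$.* Let $m=U_Y(a)$ under (A), and $m=U_X(a)=c$ under (B). We claim that
$$Q_Y(a)\le my,\qquad U_X\ge\max\{U_Y,m\}\quad\text{on }[a,\infty).\tag{13}$$

Under (A), (10) gives $U_X(t)\ge U_Y(s(t))\ge U_Y(t)\ge m$ for $t\ge a$.

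Under (B), (1) shows that $U_X\le c$ on $[0,a]$ and that $U_X$ is nondecreasing on $[a,\infty)$. So $U_X(t)=\max_{[0,t]}U_X\ge m$ for $t\ge a$. If $F_Y(t)\ge F_X(t)$, then $U_Y(t)\le U_X(t)$ because $A_Y\le A_X$. Otherwise, for $u\in(F_Y(t),F_X(t)]$,
$$A_Y(t)+c(1-u)\le\Psi_X(u)+c(1-u)=U_X(q_X(u))\le U_X(t).$$
Letting $u\downarrow F_Y(t)$ gives $U_Y(t)\le U_X(t)$ again.

In both cases $Q_Y(a)\le yU_Y(a)\le my$. This proves (13).

*Step 3: long deadlines, $\theta>a$.* Let $\nu$ be the nonnegative measure $H'(t)\,dt+W(\theta)\delta_\theta$ on $[a,\theta]$. For either delay, omitting the subscript,
$$Q(\theta)=yA(\theta)+\int\bar F\,d\nu.$$
Put $B=m-A$ and $f=U-m$. Then $c\bar F=B+f$, so $B'=-(B+f)/c$ a.e. Solving backward from $\theta$ gives
$$c\bar F(t)=B(\theta)e^{(\theta-t)/c}+f(t)+\frac1c\int_t^\theta f(u)e^{(u-t)/c}\,du.$$
Substitution yields
$$Q(\theta)=my-\gamma B(\theta)+\Lambda(f),\tag{14}$$
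where
$$\gamma=y-\frac1c\int e^{(\theta-t)/c}\,\nu(dt),\qquad \Lambda(f)=\frac1c\int\Big(f(t)+\frac1c\int_t^\theta f(u)e^{(u-t)/c}\,du\Big)\nu(dt).$$
The number $\gamma$ and the positive linear functional $\Lambda$ are the same for $X$ and $Y$. By (13) and Lemma 3, we have $f_X\ge\max\{f_Y,0\}$ on $[a,\theta]$ and $B_X\le B_Y$. There are three cases.

- If $\gamma>0$, then (14) gives $Q_X(\theta)\ge Q_Y(\theta)$.
- If $\gamma\le0$ and $B_X(\theta)\ge0$, then (14) gives $Q_X(\theta)\ge my\ge Q_Y(a)$.
- If $B_X(\theta)<0$, then $Q_X(\theta)\ge yA_X(\theta)\ge my\ge Q_Y(a)$. ∎

### B. Formal Proof

*Step 1: conditions (a) and (c).* Let $(\rho,h)$ be the solution for $Y$ from Theorem 1(i), so $\rho=\rho(Y)$. Put $a=t_0$. Put $c=\tau_Y(t_0)$ under (a), and $c=\kappa_p\rho/\kappa_s$ under (c). Define
$$\Gamma=\varphi_X-H=\kappa_s+V_X-h.$$
Lemmas 1 and 4(A), together with (9), give $\Gamma(y)\ge0$ for all $y$ under (a), and for $y\ge\kappa_s/\rho$ under (c). For the remaining $y$ under (c), we have $V_X(y)\ge0$ and $h(y)\le\rho y<\kappa_s$, so $\Gamma(y)>0$.

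Thus $\varphi_X\ge H$. Since $H$ is nondecreasing, (3) holds for $X$ with "$\le$". Theorem 1(ii) gives $\rho(X)\ge\rho(Y)$.

*Step 2: condition (b).* Let $(\rho,h)$ be the solution for $X$. Since $\tau_X$ is nondecreasing and eventually finite, $F_X>0$ on $(0,\infty)$. By Lemma 1(ii), applied to $X$, Lemma 4(B) holds for every $y$ with $a=\beta$ and $c=\tau_X(\beta)$. Hence $\varphi_Y\le\varphi_X$, and (3) holds for $Y$ with "$\ge$". Theorem 1(ii) gives $\rho(Y)\le\rho(X)$.

*Step 3: strictness.* Return to the setting of Step 1 with a strictly ordered pair. We show that $\Gamma(y)>0$ for all $y$. We have $\Gamma(0)\ge\min\{\kappa_s,\kappa_p\}$, and small $y$ under (c) were treated above. Fix any other $y$, so that $y>0$ and Lemma 4(A) applies.

The function $Q_X(\cdot)$ is continuous. Since $X$ is unbounded, $\mathbb E[H(X)]>0$. By (13),
$$\lim_{\theta\to\infty}Q_X(\theta)=y\,\mathbb E[X]+\mathbb E[H(X)]>my\ge V_Y(y).$$
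If this limit equals $V_X(y)$, then $\Gamma(y)>0$. Otherwise there is a finite minimizer $\theta$. By Step 0 of Lemma 4, we may take $\theta=0$ or $W(\theta)\ge0$. If $\theta=0$, then $\Gamma(y)=\kappa_p$.

For $\theta>0$, use the strict part of Lemma 3. If $\theta\le a$, then (12) is strict. If $\theta>a$, then $f_X>f_Y\ge0$ on $[a,\theta]$ and $B_X(\theta)<B_Y(\theta)$. Each of the three cases after (14) is then strict. In the second case, this uses that $\gamma\le0<y$ forces $\nu\ne0$, so that $\Lambda(f_X)>0$. Hence $V_X(y)>V_Y(y)$, and $\Gamma(y)>0$.

Let $R=\rho+1$. The continuous function $\Gamma$ has a positive minimum on $[0,R+1]$. Also $H(R+1)-H(R)\ge1$, because $H'(t)\ge t-\rho$. Therefore $\inf_{y\ge t}\varphi_X(y)-H(t)$ is bounded away from zero on $[0,R]$. Theorem 1(iii) gives $\rho(X)>\rho(Y)$.

Finally, by Section II-A, a DFR delay $Y$ meets the hazard condition in (a), and a DFR delay $X$ meets the one in (b). ∎

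## Appendix D: Proof of Theorem 3

For $z>0$, let
$$h_z(t)=\mu t+\tfrac12\big(z^2-(z-t)_+^2\big).$$
With $\rho=\mu+z$, the corresponding $H$ has $H'(t)=(t-z)_+$. Whenever $H$ is nondecreasing and $h\le\kappa_s+V_Y$, Theorem 1(ii) gives $\rho(Y)\ge\rho$.

(i) Let $d=\kappa_p-\kappa_s>0$. Take $X=E_\mu$, and let $Y$ be the equal mixture of exponentials with means $\mu/2$ and $3\mu/2$. Both are DFR with mean $\mu$. Since $\tau_Y\le\mu$, we have $\Psi_Y(p)\le\mu p=\Psi_X(p)$.

Define $z>0$ by $z^2=t_0^2+3\mu^2e^{-t_0/\mu}$, and put $\rho=\mu+z$. By (4),
$$z_X^2=t_0^2+2\mu^2e^{-z_X/\mu}<z^2,$$
so $\rho(X)\le\mu+z_X<\rho$.

Let $R=d/(3\mu)$. As $\mu\downarrow0$ we have $\rho\to t_0$, so we can choose $\mu$ with
$$R\ge\rho,\qquad\mu^2\le d,\qquad\bar F_Y(\rho)\ge\tfrac12e^{-2\rho/(3\mu)}\ge3e^{-t_0/\mu}.$$
Take $h(t)=h_z(\min\{t,R\})$. Then $H'\ge0$ and $W_y\ge d$. Also $A_Y(\theta)\ge\mu-\frac32\mu\bar F_Y(\theta)$. With $y'=\min\{y,R\}$, it follows that
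$$Q_Y(y,\theta)\ge\mu y'+\int_0^\theta H'(t)\bar F_Y(t)\,dt+\frac d2\bar F_Y(\theta)\ge\mu y'+\frac{\mu^2}{2}\bar F_Y(\rho).$$
The last step uses the final term if $\theta\le\rho$, and the integral over $[z,\rho]$ if $\theta>\rho$. Hence $\kappa_s+V_Y(y)\ge\mu y'+z^2/2\ge h(y)$, and $\rho(Y)\ge\rho>\rho(X)$.

For the remaining parts, $\kappa_p=\kappa_s=t_0^2/2$, and (5) gives
$$\rho(X)\le t_0+\tau_X(t_0).\tag{15}$$
If $A_X\ge\mu F_X$ everywhere, take $h=h_{t_0}$. Then $W_y\ge\mu y$, so $Q_X\ge\mu y$ and $\kappa_s+V_X\ge h$. Thus $\rho(X)\ge\mu+t_0$. With (15), this shows that the optimal cost is exactly $\mu+t_0$ for $E_\mu$, and also for the constant delay $\mu$ when $\mu\le t_0$.

(ii) Sufficiency follows from Theorem 2. Conversely, (15) gives $\tau_X(t_0)\ge\mu$ for every $t_0>0$. Hence $\Psi_X(p)\ge\mu F_X(q_X(p))\ge\mu p=\Psi_{E_\mu}(p)$.

(iii) Let $\mu=3t_0$, and let $X$ be uniform on $\{\mu/3,\,5\mu/3\}$. For $u\ge0$,
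$$\mathbb E[(X/\mu-u)_+]=\max\{1-u,\ (5/3-u)/2,\ 0\}\le e^{-u},$$
by the tangents to $e^{-u}$ at $0$ and at $\ln2$. So $X$ is smaller than $E_\mu$ in the convex order. But $\tau_X(t_0)=2\mu/3$, and (15) gives $\rho(X)<\mu+t_0$.

(iv) We have $\Psi_Y\le\mu=\Psi_X$ on $(0,1]$. By Lemma 5 below, $E_\mu\le_{\rm ttt}Y$, and this pair is strictly ordered. Theorem 2(a) gives $\rho(Y)>\rho(E_\mu)=\mu+t_0=\rho(X)$. ∎

## Appendix E: Proof of Corollary 1

### A. Useful Lemmas

The following is a standard consequence of the star order.

**Lemma 5.** *If $\mathbb E[X]=\mathbb E[Y]$ and $q_Y/q_X$ is nondecreasing on $(0,1)$, then $Y\le_{\rm ttt}X$. If the ratio is strictly increasing, then $\Psi_Y<\Psi_X$ on $(0,1)$.*

*Proof.* Let $\mu$ be the common mean and $r=q_Y(p)/q_X(p)$. For either delay,
$$\Psi(p)=\int_0^pq(u)\,du+(1-p)q(p),\qquad\mu-\Psi(p)=\int_p^1\big(q(u)-q(p)\big)\,du.$$
Thus $\Psi_Y(p)\le r\Psi_X(p)$ and $\mu-\Psi_Y(p)\ge r(\mu-\Psi_X(p))$. Use the first inequality if $r\le1$, and the second if $r>1$. Both are strict when the ratio is strictly increasing. ∎

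### B. Formal Proof

Take two members $X,Y$ of one family, with $Y$ having the smaller shape or the larger $\sigma$. In the Weibull and log-normal families, $q_Y=c_1q_X^\eta$. In the Lomax family, $q_Y=c_1((1+c_2q_X)^\eta-1)$. Here $\eta>1$ and $c_1,c_2>0$. So $q_Y/q_X$ is strictly increasing, and the pair is strictly ordered by Lemma 5.

The delays in (i) and (ii) are DFR, so Theorem 2(a) proves those parts.

For (iii), let $t_1=\mu e^{-\sigma^2/2}$ be the median of $Y$. The bound on $\sigma^2$ gives $t_1\le t_0$ and
$$\lambda_Y(t_1)=\frac{\sqrt{2/\pi}}{\sigma t_1}\le\frac1{2t_1}\le\frac1{\tau_Y(t_1)}.$$
The log-normal hazard rate increases to a single maximum and then decreases [11]. The display says that $\lambda_Y(t_1)$ is at most a weighted average of its earlier values. So $t_1$ lies past the maximum, and $\lambda_Y$ is decreasing on $[t_1,\infty)$.

Now $1/\tau_Y(t_0)$ is a weighted average of $1/\tau_Y(t_1)$ and the values of $\lambda_Y$ on $(t_1,t_0)$. It is therefore at least $\lambda_Y(t)$ for every $t\ge t_0$. Theorem 2(a) proves (iii).

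Finally, let $X$ be as in (i) or (ii), and let $Y=XS$ with $S>0$ independent of $X$ and of mean one. The density of $\ln X$ is log-concave. Adding an independent variable to a variable with log-concave density cannot decrease the distance between any two quantiles [12]. Hence $\ln q_Y-\ln q_X$ is nondecreasing. Lemma 5 and Theorem 2(b) give $\rho(Y)\le\rho(X)$. ∎
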